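# The Horizon of a Network Experiment: Exact Limits for Equilibrium Effects with Unknown Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately one experiment can measure the total effect of a policy in the linearized equilibrium model of Menzel (2025), when links are observed but their strengths are not. The network is a directed Erdős–Rényi graph with $n$ units and mean degree $d$, where $d^s\ll n\ll d^{s+1}$ for an integer $s\ge1$. Peer coefficients lie in $[0,\Lambda/d]$ and sum to at most $\gamma<1$ for each unit. Direct coefficients lie in $[0,1]$, and intercepts are bounded by a sufficiently large constant. Over all designs and estimators, the $k$th round of equilibrium feedback has minimax rate $\sqrt{d^k/n}$ for $1\le k\le s$ and is not consistently estimable for $k>s$. The minimax length of a confidence interval for the total effect stays positive as $n\to\infty$, and tends to $\gamma^{s+1}/(1-\gamma)$ as $\Lambda\to\infty$. If the influence exerted by each unit also sums to at most $\gamma$, the limit is $\max_{\ell>s}(\gamma^{s+1}-\gamma^{\ell+1})/\{\ell(1-\gamma)^2\}$. Under assignment by fair coin flips, both limits are unchanged when all direct coefficients are known to equal one, although the average peer effect is then consistently estimable.

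## 1. Introduction

We ask how much a single experiment can reveal about the effect of treating everyone when outcomes are determined in equilibrium. A subsidy to one firm changes the output of its customers, then that of their customers, and so on. The total effect adds up all these rounds. A researcher may know which firms trade with each other without knowing how strongly each link transmits a shock.

Menzel (2025, Section 4.2) writes the total effect in a smooth equilibrium model as a sum of spillovers at increasing network distances. He finds the distant terms hard to estimate by inverse probability weighting, and asks whether another estimator of the sum could be consistent. He expects not, because by his Proposition 4.1 the leading long-range term depends on the assignment through one index shared by all units. This argument does not say at what distance the information runs out, or how large an error remains. We answer both questions for the linearized model on Erdős–Rényi networks.

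### 1.1 Contribution

Suppose the mean degree satisfies $d^s\ll n\ll d^{s+1}$, and the coefficients obey the bounds in Assumption 2.1 below. We prove three results.

First, an experiment sees exactly $s$ rounds of feedback. Round $k$, for $1\le k\le s$, has minimax rate $\sqrt{d^k/n}$, and no design permits consistent estimation of a later round. Menzel's consistency condition for distance-$k$ effects on these networks requires $d^{2k}\ll n$ at best (his Proposition B.3(b), which allows nonlinear responses). In the linear model that exponent can be halved, and no further.

Second, we find the minimax length of a confidence interval for the total effect, exactly in the limit as the cap $\Lambda$ on individual link weights is relaxed. The length is a step function of $\log n/\log d$. In this limit no design improves on coin flips. Truncating the sum of rounds is optimal in general. If the influence that each unit exerts is also at most $\gamma$, geometric extrapolation of the last visible round is optimal, and it shortens the interval by a factor of order $s$.

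Third, under coin flips the same lengths are necessary when every unit is known to respond one for one to its own treatment. The obstacle is therefore not a weak direct effect. We show that two populations cannot be told apart if the distributions of their link weights agree on all trees with at most $s$ edges, and that such populations can have different social multipliers.

### Organization

Section 2 states the problem. Section 3 treats single rounds and Section 4 the total effect. The longer proofs are in the appendices.

### Literature

**Peer effects.** The linear model goes back to Manski (1993) and Bramoullé, Djebbari and Fortin (2009). Masten (2018) studies random peer coefficients in samples of independent groups. Hayes and Levin (2024) give lower bounds for the homogeneous model that arise because neighborhood averages become collinear with the intercept. Canen and Chadha (2026) study the resulting weak instruments on Erdős–Rényi graphs. Appendix B iterates this collinearity along a chain of links.

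**Indirect and global effects.** Hu, Li and Wager (2022) give an unbiased estimator of one-step spillovers. Li and Wager (2022) reach the rate $\sqrt{d/n}$ on random graphs by removing leading principal components. Our estimators extend that adjustment to several steps. Leung (2022) and Faridani and Niehaus (2022) obtain consistency when spillovers decay fast enough relative to the growth of neighborhoods.

**Design-based lower bounds.** Basse and Airoldi (2018) give impossibility results under arbitrary interference. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound minimax risks under neighborhood interference. Their models confine spillovers to direct neighbors, whereas here they are additive and have unbounded range. We know of no earlier derivation of the thresholds or interval lengths for equilibrium effects given below.

**Information percolation.** Appendix C compares the experiment with one that reveals a few coefficients exactly and erases the rest. This idea is due to Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). The added difficulty here is that an outcome mixes many unknown coefficients with other units' endogenous outcomes. Matching low-order moments under two priors is also a classical device (Lepski, Nemirovski and Spokoiny, 1999).

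## 2. Problem Description

### 2.1 The Equilibrium Model

There are $n$ units, a network $L\in\{0,1\}^{n\times n}$ without self-links, and an assignment $D\in\{0,1\}^n$. Outcomes solve

$$Y=U+BD+HY,\qquad B=\operatorname{diag}(\beta). \tag{2.1}$$

Write $M=(I-H)^{-1}B$, and let $\iota$ be a vector of ones. Equation (2.1) is Menzel's linearized model with a diagonal treatment Jacobian, with outcomes measured in units of the size $\delta$ of the intervention. The intercepts are then of order $1/\delta$, so a large bound on them is the relevant case.

**Assumption 2.1 (Stable Complementarities).** For known constants $\gamma\in(0,1)$, $\Lambda>0$ and $K\ge4/(1-\gamma)^2$,

$$|U_i|\le K,\qquad 0\le\beta_i\le1,\qquad 0\le H_{ij}\le\Lambda L_{ij}/d,\qquad \sum_jH_{ij}\le\gamma .$$

Let $\Theta$ be the set of such $\vartheta=(U,\beta,H)$. It depends on $L$. We call $\vartheta$ *balanced* if also $\sum_iH_{ij}\le\gamma$ for every $j$, and write $\Theta_{\rm bal}$ for this subset. The cap $\Lambda/d$ rules out dominant links. The equilibrium is unique and responses are linear, so the effects below do not vary with the realized assignment.

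The effect of round $k$ and the total effect are

$$\tau_k=\frac1n\iota'H^k\beta,\qquad \tau_{\rm tot}=\frac1n\iota'\{Y(\iota)-Y(0)\}=\sum_{k\ge0}\tau_k .$$

Note that $0\le\tau_k\le\gamma^k$.

### 2.2 Network Experiment

**Assumption 2.2 (Network).** The $L_{ij}$, $i\ne j$, are independent Bernoulli$(p)$ variables, with $p=d/n$ known. For a fixed integer $s\ge1$, we have $d^s/n\to0$ and $d^{s+1}/n\to\infty$.

A *design* is any distribution for $D$, and may depend on $L$. Under the *coin-flip design* the $D_i$ are independent Bernoulli$(1/2)$ variables. An estimator is any function of $(L,D,Y)$. The parameter $\vartheta$ may depend on $L$ and is fixed before treatment is assigned.

**Definition 2.1 (Minimax Length).** An error $\varepsilon_n$ is *attainable* for an estimand $\tau$ over $\Theta$ if some sequence of designs and estimators satisfies

$$\liminf_{n\to\infty}\ \mathbb E\Big[\inf_{\vartheta\in\Theta}\mathbb P_\vartheta\big(|\hat\tau-\tau|\le\varepsilon_n\,\big|\,L\big)\Big]\ge\frac34 .$$

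The *minimax length* $w(\Theta)$ is the infimum of the constants $w$ for which $w/2$ is attainable for $\tau_{\rm tot}$.

All results hold with $3/4$ replaced by any larger level below one.

## 3. Rounds of Equilibrium Feedback

Let $\tilde L=L-p\iota\iota'$, and define

$$\hat\tau_k=\frac4n\,Y'\tilde L^k\big(D-\tfrac12\iota\big).$$

For $k=0$ this is the Horvitz–Thompson estimator.

**Theorem 3.1 (Horizon).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) Under the coin-flip design, for $0\le k\le s$,*

$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\big[(\hat\tau_k-\tau_k)^2\mid L\big]=O_P(d^k/n).$$

*(b) For every $k\ge1$ there is $c>0$ such that the error $c\min\{1,\sqrt{d^k/n}\}$ is not attainable for $\tau_k$, even over $\Theta_{\rm bal}$.*

Appendices A and B prove the two parts. Menzel indexes spillovers by shortest-path distance, which gives the estimand $n^{-1}\sum_{i,j}M_{ij}\mathbf 1\{\operatorname{dist}(i,j)=k\}$. For $k\le s$, Appendix A shows that it differs from $\tau_k$ by $O_P(d^k/n)$, uniformly over $\Theta$. The theorem therefore applies to it as well for these $k$.

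## 4. The Total Effect

### 4.1 Shortest Confidence Intervals

Define

$$W_s=\frac{\gamma^{s+1}}{1-\gamma},\qquad G_s=\max_{\ell>s}\frac{\gamma^{s+1}-\gamma^{\ell+1}}{\ell(1-\gamma)^2},$$

where $\ell$ ranges over integers.

**Theorem 4.1 (Minimax Length).** *Under Assumptions 2.1 and 2.2, $0<w(\Theta)\le W_s$ and $0<w(\Theta_{\rm bal})\le G_s$ for every $\Lambda>0$. Moreover,*

$$\lim_{\Lambda\to\infty}w(\Theta)=W_s,\qquad \lim_{\Lambda\to\infty}w(\Theta_{\rm bal})=G_s .$$

*The upper bounds hold under the coin-flip design, for intervals centered respectively at*

$$\sum_{k=0}^{s}\hat\tau_k+\frac{W_s}2\qquad\text{and}\qquad \sum_{k=0}^{s-1}\hat\tau_k+\frac{\hat\tau_s}{1-\gamma}-\frac{G_s}2 .$$

*Proof of the upper bounds.* By Theorem 3.1(a), we may replace each $\hat\tau_k$ by $\tau_k$. The first bound follows from $0\le\sum_{k>s}\tau_k\le W_s$.

For the second, let $P=H/\gamma$, whose row and column sums are at most one. Put $u_k=(P')^k\iota$, so that $\tau_k=\gamma^ku_k'\beta/n$. Since $P'\iota\le\iota$, the vectors $u_k$ decrease entrywise. Let $e_a=\iota'(u_a-u_{a+1})/n\ge0$. Then $\sum_ae_a\le1$, and

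$$e_{a+1}=(P\iota)'(u_a-u_{a+1})/n\le e_a .$$

Hence $e_a=\sum_{\ell>a}\lambda_\ell/\ell$, where the weights $\lambda_\ell=\ell(e_{\ell-1}-e_\ell)$ are nonnegative and sum to at most one. Now

$$\sum_{k<s}\tau_k+\frac{\tau_s}{1-\gamma}-\tau_{\rm tot}=\sum_{k>s}\gamma^k\frac{(u_s-u_k)'\beta}{n}=\sum_{a\ge s}\frac{\gamma^{a+1}}{1-\gamma}\,\frac{(u_a-u_{a+1})'\beta}{n}.$$

This quantity is nonnegative and at most

$$\sum_{a\ge s}\frac{\gamma^{a+1}}{1-\gamma}e_a=\sum_{\ell>s}\lambda_\ell\frac{\gamma^{s+1}-\gamma^{\ell+1}}{\ell(1-\gamma)^2}\le G_s.\qquad\square$$

The lower bounds are proved in Appendix B. That appendix also proves the following answer to Menzel's question, for an arbitrary degree sequence.

**Corollary 4.1 (Consistency).** *Under Assumption 2.1, on a directed Erdős–Rényi network with $d\ge1$, some design and estimator are consistent for $\tau_{\rm tot}$ uniformly over $\Theta$ if and only if $\log d/\log n\to0$.*

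### 4.2 Known Direct Effects

The populations in Appendix B contain units with $\beta_i=0$, which relay shocks but do not react to their own treatment. One might hope that the horizon disappears once these are excluded. If $\beta=\iota$, every unit's treatment is a strong instrument for its own outcome. The average peer effect $n^{-1}\sum_{i,j}H_{ij}$ then equals $\tau_1$ and is consistently estimable. Nevertheless, the interval for the total effect does not shrink.

**Theorem 4.2 (Known Direct Effects).** *Theorem 4.1 remains true if $\Theta$ and $\Theta_{\rm bal}$ are restricted to $\beta=\iota$ and the design is restricted to coin flips.*

The proof uses populations with hidden types. Fix tiers $V_1,\dots,V_N$ that partition the units, with $|V_k|/n\to\kappa_k>0$. Fix $g\in(0,\gamma)$ and zero–one matrices $A_2,\dots,A_N$ of size $q\times q$, each with at most one nonzero entry per row. Every unit independently draws an unobserved type $t_i$, uniform on $\{1,\dots,q\}$. Set $\beta=\iota$ and

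$$H_{ij}=\frac{gq}{\kappa_{k-1}}\,\frac{L_{ij}}{d}\,A_k(t_i,t_j)\qquad(i\in V_k,\ j\in V_{k-1}), \tag{4.1}$$

with all other entries zero. A unit thus responds to its neighbors of one type in the tier below, or to nobody. We call this a *tiered model*.

By Chernoff's bound, every unit has $(1+o(1))\kappa_kd/q$ links to and from each type in tier $k$, uniformly and with probability tending to one. On that event, $H$ satisfies Assumption 2.1 if $\Lambda\ge gq/\min_k\kappa_k$. It is balanced if the $\kappa_k$ are equal and each $A_k$ has at most one nonzero entry per column. Furthermore,

$$\tau_{\rm tot}\to\sum_{k=1}^N\kappa_k\sum_{h=0}^{k-1}\frac{g^h}{q}\,\iota'A_kA_{k-1}\cdots A_{k-h+1}\iota , \tag{4.2}$$

where the empty product is the identity.

**Definition 4.1.** Consider two tiered models that differ only in their matrices, $A^0_k$ and $A^1_k$. They are *$s$-equivalent* if the following holds for every tree on the units with at most $s$ edges, each joining consecutive tiers: the values $A_k^\theta(t_i,t_j)$ on its edges have the same joint distribution for $\theta=0$ and $\theta=1$.

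**Proposition 4.1 (Indistinguishability).** *Suppose Assumption 2.2 holds and the design is coin flips. For two $s$-equivalent tiered models, there is a joint distribution of types and intercepts, with types as above and $|U_i|\le2$, under which the two laws of $(L,D,Y)$ have total variation distance tending to zero.*

The proof is in Appendix C. It shows that the data are no more informative than seeing each value $A_k(t_i,t_j)$ with probability of order $1/(nd)$, along with the types of a few units. About $n/d^h$ trees with $h$ edges are then seen, and so none with $s+1$ edges.

**Example 4.1 (Two Channels).** Take $q=2$, $N\ge s+2$ and $\kappa_N=1-\epsilon$. With $\mathbf e_1,\mathbf e_2$ the unit vectors, let

$$A^\theta_N=\iota\mathbf e_1',\qquad A^1_{N-s}=\mathbf e_1\mathbf e_1',\qquad A^0_{N-s}=\mathbf e_2\mathbf e_1',$$

and let all other matrices be the identity. Most units are in the top tier and respond to channel 1. In model 1 that channel continues below tier $N-s$. In model 0 it stops there and channel 2 continues instead.

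A tree with at most $s$ edges cannot involve both $A_N$ and $A_{N-s}$. If it omits $A_{N-s}$, the two models agree on it. If it omits $A_N$, they agree after exchanging the type labels in tiers $N-s,\dots,N-1$. So the models are $s$-equivalent. The limits (4.2) differ by $(1-\epsilon)\sum_{h=s+1}^{N-1}g^h$.

**Example 4.2 (Balanced Chains).** Take $q=\ell>s$, $N\ge s+2$ equal tiers, and the same matrix $A^\theta$ in all tiers. Let $A^0$ be the directed path $1\to2\to\dots\to\ell$. Let $A^1$ be the path $1\to\dots\to s$, together with a loop at each of $s+1,\dots,\ell$. Then

$$\iota'(A^0)^h\iota=(\ell-h)_+,\qquad \iota'(A^1)^h\iota=(s-h)_++\ell-s ,$$

and these agree for $h\le s$.

Both matrices have at most one nonzero entry in each row and column. Consider a tree with $e$ edges that spans $h+1$ tiers. If all its edges take the value one, the type of one vertex in its highest tier determines all the other types. This event therefore has probability $\iota'(A^\theta)^h\iota/\ell^{e+1}$. Since $h\le e$, the probabilities agree for all trees with at most $s$ edges. By independence they agree for every subset of the edges of such a tree, and inclusion–exclusion gives $s$-equivalence.

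The limits (4.2) differ by a positive amount, which as $N\to\infty$ tends to

$$\sum_{h>s}g^h\,\frac{\min(h,\ell)-s}{\ell}=\frac{g^{s+1}-g^{\ell+1}}{\ell(1-g)^2}.$$

*Proof of Theorem 4.2.* The upper bounds are inherited from Theorem 4.1. In either example, suppose $w/2$ were attainable for some $w$ below the gap between the two limits (4.2). Choosing the limit closer to the estimate would then select the correct model with probability at least $3/4-o(1)$ under both models. This contradicts Proposition 4.1.

For any $\Lambda>0$, the examples are admissible when $g$ is small, so the minimax lengths are positive. Any fixed example is admissible when $\Lambda$ is large. Letting $g\uparrow\gamma$, $N\to\infty$ and $\epsilon\downarrow0$, and choosing the best $\ell$, gives $W_s$ and $G_s$. $\square$

### 4.3 Discussion

Take $\gamma=1/2$, so that the total effect lies in $[0,2]$. For $\sqrt n\ll d\ll n$, the limiting lengths are $W_1=1/2$ and $G_1=1/4$. For $n^{1/3}\ll d\ll\sqrt n$, they are $W_2=1/4$ and $G_2=3/32$. Within each range, further growth of the population does not reduce them. As $s\to\infty$, we have $G_s/W_s\sim1/\{s(1-\gamma)\}$.

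Menzel (2025, Section 4.4) shows that local effects determine the total effect in the homogeneous linear-in-means model. Our results measure the cost of giving up homogeneity across links while keeping linearity, complementarity, stability and an observed network.

## 5. Conclusion

With unknown link weights on a random network, an experiment measures about $\log n/\log d$ rounds of equilibrium feedback. What those rounds leave undetermined about the total effect cannot be recovered by any design or estimator.

The lower bounds carry over to any larger model, including nonlinear ones. The upper bounds use linearity. We have not found the exact length for a fixed $\Lambda$, or at the boundaries $d^s\asymp n$. When direct effects are known, our lower bound covers coin flips only, and we do not know whether another design does better.

## Appendix A. Proof of Theorem 3.1(a)

Throughout the appendices, $C$ and $c$ are positive constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\langle A,A^*\rangle=\sum_{i,j}A_{ij}A^*_{ij}$.

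Since $d\ge n^{1/(s+1)}$ eventually, two facts hold with probability tending to one. We work on that event.

* **(F1)** $\|\tilde L\|\le C\sqrt d$.
* **(F2)** For finitely many fixed groups $V$ of size at least $cn$, every unit has $(1+o(1))p|V|$ links to and from each $V$, uniformly.

Fact (F2) is Chernoff's bound. For (F1) we use Theorem 5.2 of Lei and Rinaldo (2015): an undirected graph on $m$ nodes, with independent edges of probability at most $\bar p$ and $m\bar p\ge\log m$, has an adjacency matrix within $C\sqrt{m\bar p}$ of its mean in operator norm, with probability tending to one. Apply this to the bipartite graph with biadjacency matrix $L$.

**Variance.** Put $Z=2D-\iota$. Then $Y=y+MZ/2$, where $y$ is nonrandom given $L$ and $|y_i|\le(K+1)/(1-\gamma)$. So

$$\hat\tau_k=\frac2n\,y'\tilde L^kZ+\frac1n\,Z'M'\tilde L^kZ .$$

Its mean is $\langle M,\tilde L^k\rangle/n$. The rows of $M$ are nonnegative and sum to at most $1/(1-\gamma)$, so the Frobenius norm satisfies $\|M\|_F^2\le Cn$. Therefore

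$$\operatorname{Var}(\hat\tau_k\mid L)\le\frac{4\|y\|^2+2\|M\|_F^2}{n^2}\,\|\tilde L\|^{2k}\le\frac{Cd^k}{n}. \tag{A.1}$$

**Bias.** For any fixed $h$, the identity $L^h-\tilde L^h=\sum_{a<h}L^a(p\iota\iota')\tilde L^{h-1-a}$ and (F2) give

$$\|L^h-\tilde L^h\|_{\max}\le Cd^h/n. \tag{A.2}$$

Hence $|\langle M,L^k-\tilde L^k\rangle|\le Cd^k$. Next expand $\langle M,L^k\rangle=\sum_r\langle H^rB,L^k\rangle$, and let $r_0=2(s+1)$.

For $r<r_0$, the $r$th term is a weighted count of pairs of directed walks in $L$, of lengths $r$ and $k$, with the same start and end. Identical pairs occur only when $r=k$, and contribute exactly $n\tau_k$. Every other pair has weight at most $(\Lambda/d)^r$.

The union of two distinct walks with common endpoints has at least as many directed edges as vertices. Otherwise it would be an oriented tree, which has at most one directed walk between two given vertices. There are finitely many patterns for this union. A pattern with $v$ vertices and $e$ edges, where $v\le e\le r+k$, has expected count at most $n^vp^e\le d^{r+k}$. Distinct pairs thus contribute $O_P(d^k)$, uniformly over $\Theta$.

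For $r\ge r_0$, (F1) and (A.2) give $\|(L/d)^{r_0}\|_{\max}\le Cd^{-(s+1)}+C/n\le C/n$. Thus

$$\|H^r\|_{\max}\le\gamma^{r-r_0}\|H^{r_0}\|_{\max}\le C\gamma^{r-r_0}/n .$$

Since $\iota'L^k\iota\le Cnd^k$, these terms contribute at most $Cd^k$ in total. The bias is therefore $O_P(d^k/n)$, uniformly over $\Theta$. With (A.1), this proves the claim. $\square$

The same bounds justify the remark after Theorem 3.1. The distance-based estimand differs from $\tau_k$ by at most

$$\frac1n\sum_{r\ne k}\langle H^rB,L^k\rangle+\frac1n\sum_{h<k}\langle H^kB,L^h\rangle=O_P(d^k/n).$$

## Appendix B. Lower Bounds for Arbitrary Designs

Here and in Appendix C, let $R=6(s+1)$. Let the $\xi_i$ be independent with density $f(z)\propto(1-z^2)_+^{2R}$. Since $\sqrt f$ is Lipschitz with compact support, subadditivity of the squared Hellinger distance gives

$$\operatorname{TV}(\xi,\ \xi+x)\le C\|x\|\qquad(x\in\mathbb R^n). \tag{B.1}$$

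### B.1 Adding a Link to a Chain

Fix $g\in(0,\gamma)$, integers $\ell>b\ge0$, and disjoint groups $V_0,\dots,V_{\ell-1}$ of equal size at least $cn$. Take one more group $V_*$ of size at least $cn$. In the *open* configuration it is disjoint from the others. In the *closed* configuration, $V_*=V_{\ell-1}$ and $\ell\ge2$.

Let $P_{a,a'}$ be the block of $L$ with rows in $V_a$ and columns in $V_{a'}$, with each row scaled to sum to one. Let $H^0$ consist of the blocks $gP_{a,a+1}$ for $0\le a<\ell-1$. Let $H^1$ add the block $ugP_{*,0}$, where $u\in(0,1]$. Put $\beta_i=1$ on $V_b\cup\dots\cup V_{\ell-1}$ and $\beta_i=0$ elsewhere.

By (F2), both matrices satisfy Assumption 2.1 for large $n$ if $\Lambda$ is at least $2gn$ divided by the smallest group size. They are balanced if $V_*$ has the same size as the other groups.

**Lemma B.1.** *There are priors on $U\in[-K,K]^n$ under $H^0$ and $H^1$ such that, given $L$ and for every design, the two laws of $(D,Y)$ are within total variation distance $1/4+Cu\sqrt{n/d^{b+1}}$.*

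*Proof.* For each block put $\tilde P=P(I-\iota\iota'/m)$, where $m$ is its number of columns. The projection annihilates the difference between the corresponding blocks of $L$ and $\tilde L$. So (F1) and (F2) give $\|\tilde P\|\le C/\sqrt d$.

Since $P\iota=\iota$, induction shows that any product of $h$ consecutive blocks satisfies

$$P_1\cdots P_hx=c(x)\iota+\tilde P_1\cdots\tilde P_hx$$

for a scalar $c(x)$. If $x$ has entries in $[0,1]$, so does the left side. The last term has norm at most $C\sqrt{n/d^h}$, and hence $|c(x)|\le1+o(1)$.

The vector $(H^1-H^0)M^0D$ vanishes off $V_*$. On $V_*$ it equals

$$u\sum_{a=b}^{\ell-1}g^{a+1}P_{*,0}P_{0,1}\cdots P_{a-1,a}D_{V_a}. \tag{B.2}$$

Each product has at least $b+1$ factors. Let $v=(I-H^1)^{-1}\mathbf 1_{V_*}$. The norm of $(I-H^1)^{-1}$ is bounded, because $H^1$ is either balanced or nilpotent of fixed order with bounded norm. The identity $M^1-M^0=(I-H^1)^{-1}(H^1-H^0)M^0$ now gives, for every $D$ and large $n$,

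$$(M^1-M^0)D=z(D)\,v+r(D),\qquad |z(D)|\le\frac1{1-\gamma},\qquad \|r(D)\|\le Cu\sqrt{n/d^{b+1}} .$$

Let $\zeta$ be uniform on $[-2/(1-\gamma),\,2/(1-\gamma)]$, independent of $\xi$. Under $H^\theta$, set $U=(I-H^\theta)(\xi+\zeta v)$. The entries of $(I-H^\theta)v$ are at most $1/(1-\gamma)$ in absolute value. So $|U_i|\le2+2/(1-\gamma)^2\le K$.

Then $Y=\xi+\zeta v+M^\theta D$. Given $D$, shifting $\zeta$ by $z(D)$ costs at most $1/4$ in total variation. Shifting $\xi$ by $r(D)$ costs at most $C\|r(D)\|$, by (B.1). Averaging over the design completes the proof. $\square$

### B.2 Proofs of Theorem 3.1(b), Theorem 4.1 and Corollary 4.1

Suppose the distance in Lemma B.1 is at most $1/3$ and an estimand differs by more than $2\varepsilon_n$ between the two models. Then the two probabilities of an error at most $\varepsilon_n$ sum to at most $4/3$. So $\varepsilon_n$ is not attainable.

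*Theorem 3.1(b).* Use the open configuration with $\ell=k$, $b=k-1$, and $k+1$ groups of size $\lfloor n/(k+1)\rfloor$. Choose $g$ small enough for the given $\Lambda$. Then $\tau_k=0$ under $H^0$, and $\tau_k=ug^k|V_*|/n$ under $H^1$. Take $u$ to be a small multiple of $\min\{1,\sqrt{d^k/n}\}$.

*Lower bounds in Theorem 4.1.* Take $b=s$ and $u=1$, so that the distance is at most $1/4+o(1)$. Setting $D=\iota$ in (B.2) shows that the total effects differ by

$$\frac{g^{s+1}-g^{\ell+1}}{1-g}\cdot\frac{\iota'v}{n}.$$

In the open configuration $v=\mathbf 1_{V_*}$, and we may take $|V_*|/n\to1-\epsilon$. The gap then approaches $W_s$ as $g\uparrow\gamma$, $\ell\to\infty$ and $\epsilon\downarrow0$.

In the closed configuration, take groups of size $\lfloor n/\ell\rfloor$. The vector $(H^1)^h\mathbf 1_{V_*}$ is $g^h$ times the indicator of one group, so $\iota'v/n\to1/\{\ell(1-g)\}$. With the best $\ell$, the gap approaches $G_s$ as $g\uparrow\gamma$.

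Each fixed construction is admissible for large $\Lambda$. For any given $\Lambda$, a small $g$ is admissible and leaves a positive gap.

*Corollary 4.1.* The lower bound just proved uses only $d^{s+1}/n\to\infty$. If $\log d/\log n$ does not tend to zero, this holds along a subsequence for some $s$.

Conversely, suppose $d=n^{o(1)}$. Use coin flips, and replace $\tilde L^k$ in $\hat\tau_k$ by the matrix with entries $\mathbf 1\{\operatorname{dist}(i,j)\le r\}$. The mean of this estimator lies between $\sum_{k\le r}\tau_k$ and $\tau_{\rm tot}$. As in (A.1), its variance is at most $C(1+\bar d)^{2r}/n$, where $\bar d=O_P(d+\log n)$ is the largest in- or out-degree. Let $r\to\infty$ slowly. $\square$

## Appendix C. Proof of Proposition 4.1

Let the model index $\theta$ be a fair coin. Put $\sigma_k=n^{-1/2}(\log n)^k$ and $\sigma=\sigma_N$. For each tier $k$ and type $t$, draw $\alpha_{k,t}$ independently and uniformly from $[-\sigma_k,\sigma_k]$. For $i\in V_k$, set

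$$U_i=\xi_i+\alpha_{k,t_i}-\tfrac12 .$$

Then $|U_i|\le2$ for large $n$. We write $\mathsf I$ for mutual information in nats.

### C.1 Centering the Links

Define an auxiliary model, tier by tier, by

$$Y_i=D_i-\tfrac12+\xi_i+\nu_{k,t_i}+S_i,\qquad S_i=\sum_{j\in V_{k-1}}\eta_{ij}A^\theta_k(t_i,t_j),\qquad \eta_{ij}=\frac{gq}{\kappa_{k-1}}\,\frac{L_{ij}-p}{d}\,[Y_j]. \tag{C.1}$$

Here $[y]$ denotes $y$ truncated to $[-2,2]$, the array $\nu$ has the same law as $\alpha$, and $S_i=0$ in tier 1. Given the types and the lower tiers, Bernstein's inequality yields

$$\mathbb P\big(|\nu_{k,t_i}+S_i|>d^{-1/3}\big)\le2\exp(-cd^{1/3}). \tag{C.2}$$

So with probability tending to one, no outcome is truncated.

**Lemma C.1.** *For each $\theta$, the laws of $(L,D,Y)$ in the original and auxiliary models have total variation distance tending to zero.*

*Proof.* In the auxiliary model put $\mu_{1,t}=0$ and, for $k\ge2$,

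$$\mu_{k,t}=\frac{gq}{\kappa_{k-1}n}\sum_{j\in V_{k-1}}A_k^\theta(t,t_j)Y_j .$$

When nothing is truncated, the auxiliary outcomes solve the original equations with $\alpha$ replaced by $\alpha^*=\nu-\mu$.

Fix all random variables other than $\nu$. Then $\mu_k$ depends only on $\nu_1,\dots,\nu_{k-1}$, so $\nu\mapsto\alpha^*$ is a bijection that preserves Lebesgue measure. The distance between the conditional laws of $\alpha^*$ and $\alpha$ is thus the conditional probability that $\alpha^*$ leaves the box supporting $\alpha$.

Given the types and the tiers below $k-1$, the variables $D_j-\frac12+\xi_j+S_j$, $j\in V_{k-1}$, are independent with mean zero and bounded variance. Hence $\mu_{k,t}=O_P(n^{-1/2}+\sigma_{k-1})=o_P(\sigma_k)$. The probability of leaving the box therefore tends to zero. $\square$

From now on we work in the auxiliary model. We condition on $\nu$, on $D$, and on the entries of $L$ that do not appear in (C.1). These are independent of $\theta$ and the types, and all bounds are uniform in them.

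### C.2 The Information in One Unit

For $i\in V_k$, define the observation

$$O_i=\big((L_{ij})_{j\in V_{k-1}},\ X_i\big),\qquad X_i=Y_i-D_i+\tfrac12 .$$

Given the outcomes in the tier below, its law depends on $\theta$ and the types only through the vector $x$ with coordinates

$$x_i=t_i,\qquad x_j=A_k^\theta(t_i,t_j)\quad(j\in V_{k-1}).$$

Let $\tilde O_i$ be a second observation, which reveals a random set of these coordinates. Independently, it reveals each $x_j$, $j\in V_{k-1}$, with probability $C_0/(nd)$, and $x_i$ with probability $C_0\sigma^2$.

**Lemma C.2.** *If $C_0$ is a large enough constant, then for large $n$, any fixed outcomes in the tier below, and any joint law of $(\theta,x)$,*

$$\mathsf I(\theta;O_i)\le\mathsf I(\theta;\tilde O_i)+Cd^{-(s+1)} .$$

*Proof.* Let $\pi_\theta$ be the probabilities of $\theta$, which we may assume are positive. Let $\delta$ be the law of $x$ given $\theta=1$ minus its law given $\theta=0$. For a set $J$ of coordinates, let $\delta_J$ be the marginal of $\delta$ on $J$. Put $\epsilon=d^{-2(s+1)}$.

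*Step 1: Polynomial approximation.* We have $X_i=\xi_i+\Delta_x$, where $\Delta_x=\nu_{k,x_i}+\sum_j\eta_{ij}x_j$. Let $\varphi_x$ be the density of $O_i$ given $x$. Let $Q$, with density $\varphi$, be the law under which the links keep their distribution and $X_i\sim f$ independently of them. On $\{\varphi>0\}$ define

$$\Phi_x=\sum_{r=0}^R\frac{f^{(r)}(X_i)}{r!\,f(X_i)}(-\Delta_x)^r ,$$

and set $\Phi_x=0$ elsewhere. Since $f$ vanishes to order $2R$ at $\pm1$, the function $f^{(R+1)}$ is integrable and $\int(f^{(r)})^2/f<\infty$ for $r\le R$. Taylor's formula, (C.2) and the crude bound $|\Delta_x|\le Cn$ give

$$\|\varphi_x-\Phi_x\varphi\|_1\le C\,\mathbb E|\Delta_x|^{R+1}\le C\epsilon. \tag{C.3}$$

If $|X_i|\le1-d^{-1/6}$ and $|\Delta_x|\le d^{-1/3}$, then $f(X_i-\Delta_x)\ge f(X_i)/2$ for large $n$. Hence

$$Q(\varphi_x<\varphi/2)\le Cd^{-(2R+1)/6}+2\exp(-cd^{1/3})\le C\epsilon. \tag{C.4}$$

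*Step 2: Second moments.* Let $\Phi=\sum_x\delta(x)\Phi_x$. We claim that

$$\mathbb E_Q\Phi^2\le C\sum_{1\le|J|\le R}\rho_J\|\delta_J\|_1^2,\qquad \rho_J=(nd)^{-|J\setminus\{i\}|}\,\sigma^{2\cdot\mathbf 1\{i\in J\}}. \tag{C.5}$$

The term $r=0$ cancels, and $X_i$ is independent of the links under $Q$. It therefore suffices to bound, for $1\le a+v\le R$, the second moment of

$$\sum_x\delta(x)\,\nu_{k,x_i}^a\Big(\sum_j\eta_{ij}x_j\Big)^v=\sum_{\mathbf j\in V_{k-1}^v}c_{\mathbf j}\,\eta_{\mathbf j},\qquad \eta_{\mathbf j}=\eta_{ij_1}\cdots\eta_{ij_v}.$$

Here $|c_{\mathbf j}|\le\sigma^a\|\delta_J\|_1$, where $J$ consists of the indices in $\mathbf j$, together with $i$ if $a\ge1$. The second moment is at most

$$\sum_{\mathbf j}c_{\mathbf j}^2\sum_{\mathbf j'}|\mathbb E\,\eta_{\mathbf j}\eta_{\mathbf j'}| .$$

Suppose $\mathbf j$ has $b$ distinct indices and $\mathbf j'$ has $b'$ further ones. The expectation vanishes unless every index occurs at least twice in the two tuples together, which forces $b+b'\le v$. In that case it is at most $Cp^{b+b'}d^{-2v}$ in absolute value. There are at most $Cn^{b'}$ such tuples $\mathbf j'$, and

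$$n^{b'}p^{b+b'}d^{-2v}=n^{-b}d^{b+b'-2v}\le(nd)^{-b}.$$

Each $J$ arises from a bounded number of tuples, so (C.5) follows. Since $\sum_J\rho_J\le C$, we also have $\mathbb E_Q\Phi^2\le C$.

*Step 3: Mutual information.* Let $m_\theta$ be the density of $O_i$ given $\theta$, and let $m=\pi_0m_0+\pi_1m_1$. Bounding relative entropy by $\chi^2$ divergence gives

$$\mathsf I(\theta;O_i)\le\int\pi_0\pi_1\frac{(m_1-m_0)^2}{m}.$$

The integrand is at most $|m_1-m_0|$. By (C.3), $m_1-m_0=\Phi\varphi+e$ with $\|e\|_1\le C\epsilon$.

Let $E=\{m\ge\varphi/4>0\}$. On $E$, the integrand is at most $2|e|$ where $|e|\ge|\Phi|\varphi$. It is at most $16\pi_0\pi_1\Phi^2\varphi$ on the rest of $E$.

Where $m<\varphi/4$, the inputs $x$ with $\varphi_x<\varphi/2$ have total probability above one half. So (C.4) and Markov's inequality give $Q(E^c)\le C\epsilon$. By the Cauchy–Schwarz inequality, the integral over $E^c$ is at most $C\sqrt\epsilon$. Thus

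$$\mathsf I(\theta;O_i)\le16\pi_0\pi_1\,\mathbb E_Q\Phi^2+C\sqrt\epsilon .$$

Pinsker's inequality gives $\pi_0\pi_1\|\delta_J\|_1^2\le2\,\mathsf I(\theta;x_J)$. Combining this with (C.5),

$$\mathsf I(\theta;O_i)\le C_1\sum_{J\ne\emptyset}\rho_J\,\mathsf I(\theta;x_J)+Cd^{-(s+1)}$$

for a constant $C_1$ that does not involve $C_0$.

For large $n$, the observation $\tilde O_i$ reveals exactly the set $J$ with probability at least $C_0^{|J|}\rho_J/2$. Its information $\mathsf I(\theta;\tilde O_i)$ is the average of $\mathsf I(\theta;x_J)$ over the revealed set. Taking $C_0=\max\{1,2C_1\}$ finishes the proof. $\square$

### C.3 Conclusion of the Proof

Number the units so that lower tiers come first, and draw the revealed sets independently across units. Let

$$\mathcal C_i=(O_1,\dots,O_{i-1},\tilde O_{i+1},\dots,\tilde O_n).$$

This determines the outcomes in the tier below $i$. The links and the noise of unit $i$, and its revealed set, are independent of $\mathcal C_i$, $\theta$ and the types. So Lemma C.2 applies conditionally on $\mathcal C_i$. By the chain rule,

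$$\mathsf I(\theta;\mathcal C_i,O_i)\le\mathsf I(\theta;\mathcal C_i,\tilde O_i)+Cd^{-(s+1)}.$$

Applying this for $i=n,n-1,\dots,1$ gives

$$\mathsf I(\theta;O_1,\dots,O_n)\le\mathsf I(\theta;\tilde O_1,\dots,\tilde O_n)+Cn/d^{s+1}. \tag{C.6}$$

Let $\Gamma$ be the graph of pairs $\{i,j\}$ whose values are revealed. We bound the expected numbers of three configurations.

* Subtrees of $\Gamma$ with $s+1$ edges: $O\big(n^{s+2}(nd)^{-(s+1)}\big)=O(n/d^{s+1})$.
* Cycles of $\Gamma$ of length at most $s+1$: $O(1/d)$.
* Units whose type is revealed and that touch an edge of $\Gamma$: $O(n\sigma^2/d)=O\big((\log n)^{2N}/d\big)$.

All three tend to zero. With probability tending to one, every component of $\Gamma$ is therefore a tree with at most $s$ edges, and types are revealed only at isolated units.

The revealed sets are independent of $\theta$ and the types. Given revealed sets of this kind, $s$-equivalence and the independence of types imply that the revealed values have the same law in both models. Any other revealed sets contribute at most $\log2$ to the information. So the right side of (C.6) tends to zero.

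The observations $O_1,\dots,O_n$ and the conditioning variables determine $(L,D,Y)$. By Pinsker's inequality, the two auxiliary laws of $(L,D,Y)$ have total variation distance tending to zero. Lemma C.1 transfers this to the original models. $\square$

## References

Abbe, E., and E. Boix-Adserà (2020): "An Information-Percolation Bound for Spin Synchronization on General Graphs," *Annals of Applied Probability*, 30.

Basse, G., and E. Airoldi (2018): "Limitations of Design-Based Causal Inference and A/B Testing under Arbitrary and Network Interference," *Sociological Methodology*, 48.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009): "Identification of Peer Effects through Social Networks," *Journal of Econometrics*, 150.

Canen, N., and S. Chadha (2026): "Empirical Challenges with Peers-of-Peers Instruments in the Linear-In-Means Model," arXiv:2602.24215.

Faridani, S., and P. Niehaus (2022): "Linear Estimation of Global Average Treatment Effects," arXiv:2209.14181.

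Hayes, A., and K. Levin (2024): "Minimax Rates for the Linear-in-Means Model Reveal an Identifiability-Estimability Gap," arXiv:2410.10772.

Hu, Y., S. Li, and S. Wager (2022): "Average Direct and Indirect Causal Effects under Interference," *Biometrika*, 109.

Kandiros, V., C. Harshaw, and F. Sävje (2026): "A Design-Based Minimax Theory for Network Experiments," arXiv:2608.04909.

Karwa, V., and E. Airoldi (2026): "Minimax Designs and Estimators for Causal Inference under Network Interference," arXiv:2611.08560.

Lei, J., and A. Rinaldo (2015): "Consistency of Spectral Clustering in Stochastic Block Models," *Annals of Statistics*, 43.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113.

Leung, M. (2022): "Causal Inference under Approximate Neighborhood Interference," *Econometrica*, 90.

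Li, S., and S. Wager (2022): "Random Graph Asymptotics for Treatment Effect Estimation under Network Interference," *Annals of Statistics*, 50.

Manski, C. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60.

Masten, M. (2018): "Random Coefficients on Endogenous Variables in Simultaneous Equations Models," *Review of Economic Studies*, 85.

Menzel, K. (2025): "Fixed-Population Causal Inference for Models of Equilibrium," arXiv preprint, version of August 2026.

Polyanskiy, Y., and Y. Wu (2020): "Application of the Information-Percolation Method to Reconstruction Problems on Graphs," *Mathematical Statistics and Learning*, 2; arXiv:1806.04195.
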